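# Trimmed Cluster Randomization: Near-Optimal Network Experiments on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatments spill over the edges of a network, a user's response is informative only if enough of the user's neighbors receive the same treatment. Ugander, Karrer, Backstrom and Kleinberg formalized this requirement, controlled the resulting variance on graphs of restricted growth, and asked for a tractable objective for minimizing it in general. We give such an objective for their fractional exposure model, in which a vertex tolerates a $\delta$ fraction of its neighbors in the opposite arm. It is a convex program of linear size. On every graph, its value bounds from below the worst-case error of every design combined with any monotone estimator. Its solution rounds to a cluster randomization and an unbiased estimator that match this bound up to a constant, provided the tolerance is raised to $(2+\varepsilon)\delta$. The constant depends only on $\delta$ and $\varepsilon$.

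Neither qualification can be removed unless P = NP. With tolerance $(2-\varepsilon)\delta$, approximating the optimum within $n^{1-\gamma}$ is NP-hard for every $\gamma>0$. If non-monotone estimators are allowed, approximation within some polynomial factor is NP-hard even when the tolerance is raised by an arbitrarily large constant factor.

## 1. Introduction

An experimenter on a social network wants to compare the world in which everyone is treated with the world in which no one is. A single experiment has to imitate both worlds locally, surrounding some users with treated friends and others with untreated friends. Since neighborhoods overlap, these demands compete.

Ugander, Karrer, Backstrom and Kleinberg [15] proposed randomizing clusters of vertices. They proved a variance bound linear in the degree for graphs whose balls grow slowly. But the experimenter holds one particular graph, usually with hubs and fast growth, and wants to know the best experiment on that graph. The first open problem of [15] asks accordingly for a computationally tractable objective for minimizing the variance, and suggests the adversarial variance as the criterion. This paper gives such an objective and determines how much can be asked of it.

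**Tolerance and Monotone Estimators.** Under the fractional $q$-neighborhood exposure of [15], a vertex responds as if the whole population shared its treatment whenever at most a $\delta=1-q$ fraction of its neighbors do not. We call $\delta$ the *tolerance*. We call an estimator *monotone* if raising the response of a vertex exposed to treatment never lowers the estimate, and raising the response of a vertex exposed to control never raises it. This covers the Horvitz–Thompson and Hájek estimators, as well as differences of means, medians and trimmed means. Let $R(\delta)$ be the least worst-case mean squared error on the given graph, over all designs and all monotone estimators.

**A Convex Objective.** A design is a distribution on $2^n$ assignments, but one constraint on it turns out to be decisive: the treatment of a vertex cannot be correlated with many nearly uncorrelated quantities. Writing this constraint once for each vertex gives a convex program. We prove that its value $\Phi(\delta)$ satisfies $R(\delta)\ge\Phi(\delta)/(\pi n^2)$.

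**Trimmed Cluster Randomization.** The solution of the program tells each vertex which neighbors to give up on, and how often to try gathering the rest into a cluster. This leads to the main result, Theorem 4.4. For every graph,

$$
c\,\varepsilon^3\delta\; R\big((2+\varepsilon)\delta\big)\;\le\;\frac{\Phi(\delta)}{n^2}\;\le\;\pi\,R(\delta),
$$

where $c>0$ is an absolute constant. The left inequality is achieved in polynomial time with an exactly unbiased estimator. Nothing is assumed about degrees, growth or community structure.

The program can often be bounded by hand. For $\delta<1/4$, no graph allows error of smaller order than its average degree divided by $n$. For fixed $0<\delta<1/2$, the optimum is $\Theta(d/n)$ on every $d$-regular graph, whether it is a union of cliques or an expander.

**The Factor of Two.** Doubling the tolerance is the exact computational threshold. Above it we approximate within a constant, and below it even a factor $n^{1-\gamma}$ is NP-hard (Theorem 5.2). Monotonicity is also essential. Estimators with negative weights can extrapolate, and this makes their optimal error hard to approximate however large a constant replaces 2 (Theorem 5.4).

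**Summary.** The closest earlier results concern full neighborhood exposure, the case $\delta=0$. Ugander and Yin [16] randomize the clustering. The Conflict Graph Design of Kandiros, Pipis, Daskalakis and Harshaw [7] has variance $O(\lambda/n)$, where $\lambda$ is the top eigenvalue of the two-hop graph and can be of order $d^2$. Kandiros, Harshaw and Sävje [6] give graph-specific minimax bounds, which do not match in general, and conjecture that sharpening them is computationally hard. Karwa and Airoldi [8] give lower bounds for general exposure mappings and matching rates in special cases, including restricted growth. Designs have also been optimized for a fixed estimator under other outcome models [14, 17]. To our knowledge, none of this work gives an efficient design that is within a graph-independent factor of all designs under neighborhood exposure, with or without a relaxed tolerance.

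Several of our ingredients are borrowed. Sparse random selection, a priority order and modified Horvitz–Thompson weights are all used in [7]. Clusters built around an ego, which may lose some of its neighbors, appear in [13, 9]. The lower bound uses the Gaussian argument behind the $\pi/2$ theorem of Grothendieck and Nesterov, and the accompanying diagonal factorization [10, 12]. Chen, Valiant and Valiant [5] applied that theorem to linear estimation under a fixed sampling design.

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 constructs the design. Section 5 proves the hardness results, and Section 6 concludes.

## 2. Exposure and risk

Let $G=(V,E)$ have $n$ vertices, none isolated. Vertex $i$ has neighbors $N_i$, degree $d_i$, and closed neighborhood $B_1(i)=N_i\cup\{i\}$. An assignment is a vector $z\in\{+1,-1\}^V$, where $+1$ is treatment and $-1$ is control. We write $a_+=\max(a,0)$.

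**Definition 2.1.** Given tolerances $t_i\ge0$, vertex $i$ is *exposed* to arm $s\in\{+1,-1\}$ if $z_i=s$ and at most $t_i$ neighbors $u$ have $z_u\ne s$.

This includes the three neighborhood conditions of [15]. Full exposure is $t_i=0$, absolute $k$-neighborhood exposure is $t_i=(d_i-k)_+$, and fractional exposure is $t_i=\delta d_i$. In the last case we write $\delta$ in place of the vector $t$.

**Responses.** The responses $Y_i(z)\in[-1,1]$ are arbitrary, except that $Y_i(z)$ equals a fixed number $y_i^s$ whenever $i$ is exposed to $s$. The average treatment effect is
$$\tau=\frac1n\sum_i (y_i^+-y_i^-).$$

**Strategies.** A *strategy* consists of a random seed $\omega$, an assignment $Z=Z(\omega)$, and an estimator $\hat\tau(\omega,Y(Z))$. Its *risk* is the supremum of $\mathbb E(\hat\tau-\tau)^2$ over all responses allowed above. For an unbiased estimator, this is the adversarial variance.

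**Definition 2.2.** A strategy is *monotone* if, for each $\omega$, the estimate is nondecreasing in the response of every vertex exposed to treatment and nonincreasing in the response of every vertex exposed to control. Let $R(t)$ be the infimum of the risk over monotone strategies, and $R^{\rm all}(t)$ the infimum over all strategies.

A monotone estimator may be biased and nonlinear, and the design is unrestricted.

## 3. A lower bound for all designs

### 3.1 The program

The program has a variable $D_i>0$ for each vertex and a variable $x_{iu}\in[0,1]$ for each $u\in N_i$. We set $x_{ii}=1$.

**Definition 3.1.** $\Phi(t)$ is the minimum of $\sum_i D_i$ subject to

$$\sum_{i\in B_1(u)}\frac{x_{iu}^2}{D_i}\le1\quad\text{for all }u,\tag{1}$$

$$\sum_{u\in N_i}(1-x_{iu})\le 2t_i\quad\text{for all }i.\tag{2}$$

Informally, $D_i$ is the variance charged to $i$, and $x_{iu}$ is the correlation between $Z_i$ and $Z_u$ on the occasions when the estimator uses $i$.

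This is a second-order cone program. Constraint (1) forces $D_i\ge1$, and the point $x\equiv1$, $D\equiv n$ is feasible, so we may assume $D_i\le n^2$. For rational $t$, a feasible solution of value at most $2\Phi(t)$ can therefore be found in polynomial time.

As an example, take disjoint cliques of size $d+1$ and add one hub adjacent to everyone. With zero tolerance, constraint (1) at the hub reads $\sum_i1/D_i\le1$, so $\Phi=n^2$. If each clique vertex tolerates one neighbor, it can put $x=0$ on the hub. Taking $D=2$ at the hub and $D=2(d+1)$ elsewhere then gives $\Phi\le2(d+1)n$.

### 3.2 From estimators to weights

Fix a monotone strategy with finite risk $\rho$. A *weighting* is a square-integrable random vector $w=w(\omega)\ge0$ such that $w_i=0$ whenever $i$ is exposed to neither arm. For a weighting, put

$$A_i=w_i-1,\qquad B_i=Z_iw_i,\qquad Q(w)=\mathbb E\,[AA^{\top}+BB^{\top}].$$

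We first extract a weighting from the estimator.

**Proposition 3.2.** *For every positive definite matrix $K$ with unit diagonal, some weighting satisfies $\langle K,Q(w)\rangle\le\frac\pi4n^2\rho$.*

*Proof.* Draw $g^+,g^-\sim N(0,K)$, independently of each other and of $\omega$. Set $y_i^s=\operatorname{sign}(g_i^s)$, and let unexposed vertices respond $0$. Write $g=(g^+,g^-)$, with covariance $\Gamma$. The $L^2$ projection of a bounded function $f(g)$ onto the linear functions of $g$ is $v(f)\cdot g$, where

$$v(f)=\Gamma^{-1}\mathbb E[f(g)\,g]=\nabla_m\,\mathbb E f(g+m)\big|_{m=0}.$$

The second equality follows by differentiating the Gaussian density. In particular, $v(n\tau)=\sqrt{2/\pi}\,(\mathbf 1,-\mathbf 1)$.

For fixed $\omega$, the quantity $n\hat\tau$ is a function of $g$ taking finitely many values. It is nondecreasing in $g_i^+$, and does not depend on $g_i^+$ unless $i$ is exposed to treatment. It is nonincreasing in $g_i^-$, and does not depend on $g_i^-$ unless $i$ is exposed to control. By the gradient formula there is a vector $w\ge0$, vanishing on unexposed vertices, with

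$$v(n\hat\tau)=\sqrt{2/\pi}\,\big(w+B,\;-(w-B)\big).$$

Projection does not increase norms, so

$$
n^2\,\mathbb E_g(\hat\tau-\tau)^2\ge\frac2\pi\Big[(A+B)^\top K(A+B)+(A-B)^\top K(A-B)\Big]=\frac4\pi\big[A^\top KA+B^\top KB\big].
$$

After averaging over $\omega$, the left side is at most $n^2\rho$. This gives the bound. It also shows that $w$ is square integrable, since $K$ is positive definite. ∎

This weighting depends on $K$. Convexity removes the dependence.

**Proposition 3.3.** *For every $r>\frac\pi4n^2\rho$, there are a weighting $w$ and a diagonal matrix $\Lambda$ of trace $r$ with $Q(w)\preceq\Lambda$.*

*Proof.* Weightings form a convex set, and $v^\top Q(w)v$ is convex in $w$ for each $v$. Hence
$$\mathcal C=\{Q(w)+P:\ w\text{ a weighting},\ P\succeq0\}$$
is a nonempty convex set of symmetric matrices. Suppose it misses the affine space $\mathcal D$ of diagonal matrices of trace $r$. Then some symmetric $K\ne0$ satisfies $\inf_{\mathcal C}\langle K,\cdot\rangle\ge\sup_{\mathcal D}\langle K,\cdot\rangle$, and both sides are finite.

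Finiteness on the left gives $K\succeq0$. Finiteness on the right makes the diagonal of $K$ constant. Since $K\neq0$, we can rescale that constant to $1$, and then $\langle K,Q(w)\rangle\ge r$ for all $w$. For $0<\alpha<1$, the matrix $K'=(1-\alpha)K+\alpha I$ is positive definite with unit diagonal, and $\langle K',Q(w)\rangle\ge(1-\alpha)r$ for all $w$. For small $\alpha$ this contradicts Proposition 3.2. ∎

### 3.3 From weights to the program

**Theorem 3.4.** *For every graph and all tolerances, $R(t)\ge\Phi(t)/(\pi n^2)$.*

*Proof.* Take $w$ and $\Lambda=\operatorname{diag}(\lambda_i)$ from Proposition 3.3. Note that $\lambda_i\ge\mathbb E[(w_i-1)^2+w_i^2]\ge1/2$.

Let $X$ be $A$ or $B$, and let $\zeta$ be any random variable with $|\zeta|=1$. With $b=\mathbb E[\zeta X]$ and $v=\Lambda^{-1}b$, we have
$$(v\cdot b)^2\le\mathbb E(v\cdot X)^2\le v^\top\Lambda v=v\cdot b.$$
Thus $\sum_ib_i^2/\lambda_i\le1$. Put $m_i=\mathbb Ew_i$ and $b_{iu}=\mathbb E[w_iZ_iZ_u]$. The choices $(X,\zeta)=(A,1)$ and $(B,Z_u)$ give

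$$\sum_i\frac{(m_i-1)^2}{\lambda_i}\le1,\qquad\sum_i\frac{b_{iu}^2}{\lambda_i}\le1\quad\text{for all }u.\tag{3}$$

Next, $m_i-b_{iu}=2\,\mathbb E\big[w_i\mathbf 1[Z_u\ne Z_i]\big]\ge0$. Vertex $i$ is exposed whenever $w_i>0$, so
$$\sum_{u\in N_i}(m_i-b_{iu})\le2t_im_i.$$
Define

$$x_{iu}=\Big(1-\frac{m_i-b_{iu}}{\max(1,m_i)}\Big)_+.$$

Then $x_{iu}\in[0,1]$, $x_{ii}=1$, and (2) holds. In both cases $m_i\ge1$ and $m_i<1$ we have $x_{iu}\le|b_{iu}|+|m_i-1|$. By (3) and the triangle inequality, $\sum_{i\in B_1(u)}x_{iu}^2/\lambda_i\le4$. So $D_i=4\lambda_i$ satisfies (1), and $\Phi(t)\le4r$. Let $r$ decrease to $\frac\pi4n^2\rho$, and take the infimum over monotone strategies. ∎

## 4. Trimmed cluster randomization

### 4.1 Clusters and weights

The design takes the following object as input.

**Definition 4.1.** A *packing* consists of sets $T_i$ with $i\in T_i\subseteq B_1(i)$, and numbers $L_i>0$, such that $\sum_{i:\,u\in T_i}1/L_i\le1$ for every $u$.

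We call $T_i$ the trimmed neighborhood of $i$. Fix $\eta\in(0,1)$ and put $a_i=\eta/(2L_i)$, so that

$$\sum_{i:\,u\in T_i}a_i\le\eta/2\quad\text{for all }u.\tag{4}$$

Order the vertices by increasing degree, breaking ties arbitrarily, and write $j\prec i$ if $j$ comes first. The design has three steps.

- Each vertex $i$ independently becomes a *center* with probability $a_i$. Let $\xi_i$ indicate this event. Every center starts its own cluster.
- Every other vertex $u$ joins the first center $i$ with $u\in T_i$. If there is none, $u$ forms a singleton cluster.
- Each cluster is assigned to treatment or control by an independent fair coin.

The order matters. In the example of Section 3.1, a hub with first choice would destroy every other cluster whenever it became a center.

For $j\ne i$, let $\ell_{ij}$ count the vertices that $j$ could take from $i$:

$$\ell_{ij}=\big|\{u\in T_i\setminus\{i\}:\ u=j,\ \text{ or }\ u\in T_j\text{ and }j\prec i\}\big|.$$

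Set $\ell_{ii}=0$, and define

$$c_{ij}=\frac{\ell_{ij}}{\eta d_i},\qquad h_i=\Big(1-\sum_jc_{ij}\xi_j\Big)_+,\qquad\mu_i=\mathbb Eh_i.$$

The estimator is

$$\hat\tau=\frac2n\sum_i\frac{\xi_ih_i}{a_i\mu_i}\,Z_i\,Y_i(Z).\tag{5}$$

This is inverse probability weighting with a soft exposure indicator: a center's weight falls gradually as its neighbors are threatened. The estimator is monotone.

The normalizers $\mu_i$ can be computed exactly. The sum $\sum_j\ell_{ij}\xi_j$ has independent nonnegative integer terms, and only its probabilities on $\{0,\dots,d_i\}$ matter. Adding one term at a time, as in the dynamic program of [15], takes $O(nd_i)$ operations.

### 4.2 Estimator variance

We need to know that each center suffers little damage on average, and also that each center causes little.

**Proposition 4.2.** *For all $i$, $\sum_ja_jc_{ij}\le1/2$. For all $j$, $\sum_ia_ic_{ij}\le1$. In particular, $\mu_i\ge1/2$.*

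*Proof.* Every $u$ counted by $\ell_{ij}$ lies in $T_i\cap T_j$. Summing (4) over the at most $d_i$ vertices of $T_i\setminus\{i\}$ gives $\sum_ja_j\ell_{ij}\le\eta d_i/2$. This is the first bound, and it implies $\mu_i\ge1/2$.

For the second, split $\sum_ia_i\ell_{ij}/d_i$ according to the counted vertex $u$. By (4), $u=j$ contributes at most $\eta/2$. Each of the at most $d_j$ other vertices $u\in T_j$ is counted only when $j\prec i$, and then $d_i\ge d_j$. So each contributes at most $\eta/(2d_j)$. The total is at most $\eta$. ∎

**Proposition 4.3.** *Suppose every vertex $i$ has tolerance at least $|N_i\setminus T_i|+\eta d_i$. Then the estimator (5) is unbiased, and*
$$\operatorname{Var}[\hat\tau]\le\frac{96}{\eta n^2}\sum_iL_i.$$

*Proof.* Suppose $\xi_ih_i>0$. A vertex of $T_i$ outside the cluster of $i$ is either a center itself or has joined an earlier center. There are at most $\sum_j\ell_{ij}\xi_j<\eta d_i$ such vertices. Hence $i$ is exposed to its own arm, and
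$$2Z_iY_i(Z)=\alpha_i+Z_i\beta_i,\qquad\text{where }\alpha_i=y_i^+-y_i^-,\quad\beta_i=y_i^++y_i^-.$$
Therefore

$$n\hat\tau=F(\xi)+\sum_i\frac{\beta_i\xi_ih_i}{a_i\mu_i}Z_i,\qquad F(\xi)=\sum_i\frac{\alpha_i\xi_ih_i}{a_i\mu_i}.$$

Since $h_i$ does not depend on $\xi_i$, we have $\mathbb EF=n\tau$. Given $\xi$, the centers receive independent fair signs. So $\hat\tau$ is unbiased. Using $\mathbb Eh_i^2\le\mu_i$ and $\mu_i\ge1/2$,

$$n^2\operatorname{Var}[\hat\tau]\le\operatorname{Var}F+2\sum_i\beta_i^2/a_i.\tag{6}$$

Let $\partial_jF$ be the change in $F$ when $\xi_j$ goes from $0$ to $1$. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}F\le\sum_ja_j\,\mathbb E(\partial_jF)^2$. With $\bar c_{ij}=\min(1,c_{ij})$ we have $|\partial_jh_i|\le\bar c_{ij}$, so

$$|\partial_jF|\le\frac{|\alpha_j|h_j}{a_j\mu_j}+2H_j,\qquad H_j=\sum_i\frac{|\alpha_i|\,\bar c_{ij}\,\xi_i}{a_i}.$$

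Put $S=\sum_i\alpha_i^2/a_i$. The first terms satisfy $\sum_ja_j\,\mathbb E\big(\alpha_jh_j/(a_j\mu_j)\big)^2\le2S$. For the second, independence, Cauchy–Schwarz and $\bar c_{ij}^2\le \bar c_{ij}\le c_{ij}$ give

$$
\mathbb EH_j^2\le\Big(\sum_i|\alpha_i|\bar c_{ij}\Big)^2+\sum_i\frac{\alpha_i^2\bar c_{ij}^2}{a_i}\le\Big(\sum_ia_ic_{ij}+1\Big)\sum_i\frac{\alpha_i^2c_{ij}}{a_i}.
$$

The two bounds of Proposition 4.2 now yield
$$\sum_ja_j\,\mathbb EH_j^2\le2\sum_i\frac{\alpha_i^2}{a_i}\sum_ja_jc_{ij}\le S.$$
By Minkowski's inequality, $\operatorname{Var}F\le(\sqrt2+2)^2S\le12S$. Since $\alpha_i^2+\beta_i^2\le4$, the right side of (6) is at most $48\sum_i1/a_i=(96/\eta)\sum_iL_i$. ∎

### 4.3 Rounding the program

We can now prove the main result. Parameters given to an algorithm are taken to be rational.

**Theorem 4.4.** *Let $G$ be any graph, $t$ any tolerance vector, and $\theta,\eta\in(0,1)$. In polynomial time one can construct and run a trimmed cluster randomization whose estimator, under the tolerances*
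$$t_i'=\frac{2t_i}{1-\theta}+\eta d_i,$$
*is unbiased and satisfies*

$$\operatorname{Var}[\hat\tau]\le\frac{192}{\theta^2\eta}\cdot\frac{\Phi(t)}{n^2}\le\frac{192\pi}{\theta^2\eta}\,R(t).$$

*In particular, for $\delta,\varepsilon\in(0,1)$, there is such a strategy for fractional tolerance $(2+\varepsilon)\delta$ with*

$$\operatorname{Var}[\hat\tau]\le\frac{9600}{\varepsilon^3\delta}\cdot\frac{\Phi(\delta)}{n^2}\le\frac{9600\pi}{\varepsilon^3\delta}\,R(\delta).$$

*Proof.* Find a feasible $(x,D)$ of value at most $2\Phi(t)$. Let $T_i=\{u\in B_1(i):x_{iu}\ge\theta\}$ and $L_i=D_i/\theta^2$. By (1) this is a packing, and by (2) we have $|N_i\setminus T_i|\le2t_i/(1-\theta)$. Apply Proposition 4.3 and then Theorem 3.4. For the last statement take $\theta=\varepsilon/5$ and $\eta=\varepsilon\delta/2$, noting that $2/(1-\theta)\le2+\varepsilon/2$. ∎

We have not tried to optimize the constants.

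### 4.4 Bounds in terms of degrees

The next bounds involve no change of tolerance. Let $\bar d$ be the average degree. Let $\Delta_i$ be the largest degree that remains among the neighbors of $i$ after discarding the $\lfloor\delta d_i/2\rfloor$ neighbors of highest degree, and let $\bar\Delta$ be the average of the $\Delta_i$.

**Proposition 4.5.** *Let $0<\delta<1/2$. On every graph,*
$$\frac{(1-4\delta)\,\bar d}{\pi n}\le R(\delta)\le\frac{384\,\bar\Delta}{\delta n}.$$
*If the degrees of adjacent vertices differ by a factor of at most $b$, then*
$$\frac{(1-2\delta)^2\,\bar d}{\pi b\,n}\le R(\delta)\le\frac{384\,b\,\bar d}{\delta n}.$$

*Proof.* For the upper bounds, let $T_i$ consist of $i$ and its undiscarded neighbors, and put $L_i=2\Delta_i$. In the packing sum at $u$, vertex $u$ contributes at most $1/2$, and each neighbor that keeps $u$ contributes at most $1/(2d_u)$. So this is a packing, and Proposition 4.3 applies with $\eta=\delta/2$. In the second case, $\Delta_i\le bd_i$.

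For the first lower bound, multiply (1) by $D_u$ and sum over $u$:

$$
\sum_uD_u\ge\sum_{\{i,u\}\in E}\Big(x_{iu}^2\frac{D_u}{D_i}+x_{ui}^2\frac{D_i}{D_u}\Big)\ge2\sum_{\{i,u\}\in E}x_{iu}x_{ui}\ge2\sum_{\{i,u\}\in E}(x_{iu}+x_{ui}-1).
$$

By (2), the last expression is at least $(1-4\delta)n\bar d$.

For the second, (2) and Cauchy–Schwarz give

$$\sum_{u\in N_i}x_{iu}^2\ge(1-2\delta)^2d_i.\tag{7}$$

Multiplying (1) by $d_u$ and summing therefore gives $\sum_id_i^2/D_i\le b\,n\bar d/(1-2\delta)^2$. By Cauchy–Schwarz again, $\sum_iD_i\ge(1-2\delta)^2n\bar d/b$. Theorem 3.4 finishes both cases. ∎

Regular graphs have $b=1$. A restricted-growth graph with constant $\kappa$ has $d_u+1\le|B_2(i)|\le\kappa(d_i+1)$ for adjacent $i$ and $u$, so one may take $b=2\kappa$. For monotone estimators under fractional exposure, the linear dependence on degree found in [15] is thus optimal on each such graph, and attaining it requires only that adjacent degrees be comparable.

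## 5. Limits of efficient design

Both reductions use a standard observation, which in a more general form also underlies the lower bounds of [8]. Say that a set of vertices *misses an arm* if, for one of the two arms, none of its members is exposed to that arm.

**Proposition 5.1.** *Fix disjoint groups of $\ell$ vertices each. Every strategy has risk at least $(\ell/n)^2\Pr[\text{some group misses an arm}]$.*

*Proof.* For each group and arm draw an independent fair sign, and let it be the response of the group's members when exposed to that arm. Set all other responses to zero. Fix a seed for which some group misses an arm, and condition on all signs except the missed one. The data are then determined, while $\tau$ takes two equally likely values $2\ell/n$ apart. ∎

### 5.1 Less than twice the tolerance

We use the following theorem of Austrin, Guruswami and Håstad [1]. For each fixed $k\ge1$, it is NP-hard to distinguish between two kinds of $(2k+1)$-uniform hypergraph: those with a *balanced* 2-coloring, in which every edge has at most $k+1$ points of each color, and those in which every 2-coloring has a monochromatic edge.

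**Theorem 5.2.** *Fix $0<\delta\le1/2$, $0<\varepsilon<1$ and $0<\gamma<1/2$. It is NP-hard to distinguish between the following two cases.*

1. *At tolerance $\delta$, some design gives the Horvitz–Thompson estimator adversarial variance at most $n^{-1+\gamma}$.*
2. *At tolerance $(2-\varepsilon)\delta$, every strategy has risk at least $n^{-\gamma}$.*

*Proof.* Let $k=\lceil3/\varepsilon\rceil$, $d=\lceil(k+1)/\delta\rceil$ and $b=d-2k\ge2$. Then
$$\delta d\ge k+1,\qquad(2-\varepsilon)\delta d<(2-\varepsilon)(k+2)<2k+1.$$
Take a $(2k+1)$-uniform hypergraph with $m$ edges and $N$ points, none isolated. The graph $G$ contains the points and, for each edge $e$, a group of $L\ge N$ disjoint cliques of size $b$. Every vertex of this group is joined to all points of $e$. Clique vertices have degree $d$, and $n=N+mLb\le2mLb$.

Suppose a balanced coloring exists. With probability $p=N/n$, assign all of $G$ by one fair coin. Otherwise, assign the points according to the coloring and each clique by its own fair coin. A clique vertex is always exposed to its own arm, so both of its exposure probabilities are $1/2$. These vertices contribute $\sum_iZ_i(y_i^++y_i^-)$ to $n(\hat\tau-\tau)$, which has variance at most $4pn^2+4bn$. Each point has both exposure probabilities at least $p/2$, so the contribution of the points has variance at most $4N^2/p$. Hence $\operatorname{Var}[\hat\tau]\le(16N+8b)/n$.

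Suppose instead that every 2-coloring has a monochromatic edge. Then any assignment puts all points of some edge $e$ in one arm. Each vertex of the group of $e$ has at least $2k+1$ neighbors in that arm, so at tolerance $(2-\varepsilon)\delta$ the group misses the other arm. By Proposition 5.1, the risk is at least $1/(4m^2)$.

Taking $L=\lceil(16N+8b+4m^2)^{1/\gamma}\rceil$ gives both bounds with $n$ polynomial in the input size. ∎

The proof also rules out sampling a good design without computing its risk. By Proposition 5.1, a strategy on these graphs with risk at most $n^{-\gamma}/2$ at tolerance $(2-\varepsilon)\delta$ produces a coloring with no monochromatic edge with probability at least $1/2$. Doing this in polynomial time on all balanced instances would give NP = RP.

### 5.2 Estimators that are not monotone

Negative weights make it possible to estimate a mean from a sample concentrated in one small region. We use a consequence of Buhrman, Cleve, de Wolf and Zalka [4, Theorem 3] and the polynomial method [2]. There is an absolute constant $c_0>0$ such that, for each $\delta\in(0,1)$ and all large $M$, some multilinear polynomial $p$ of degree at most $\delta M$ has $p(1,\dots,1)=1$ and $|p|\le e^{-c_0\delta^2M}$ on the rest of $\{0,1\}^M$.

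**Proposition 5.3.** *Let $\mathcal A$ be a finite set, $M$ large, and $r$ uniform in $\mathcal A^M$. The mean of any $y:\mathcal A^M\to[-1,1]$ can be estimated with root mean squared error at most $e^{-c_0\delta^2M}$, using only the values of $y$ within Hamming distance $\delta M$ of $r$.*

*Proof.* Let $P_k$ average over coordinate $k$. These are commuting orthogonal projections, and their common fixed space consists of the constants. So $p(P_1,\dots,P_M)$ fixes the constants and has norm at most $e^{-c_0\delta^2M}$ on their orthogonal complement. Use the estimate $\big(p(P_1,\dots,P_M)y\big)(r)$. Each monomial varies at most $\delta M$ coordinates of $r$. ∎

We combine this with Petrank's theorem [11]. For some $\rho_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves more than a $\rho_0$ fraction of the edges monochromatic.

**Theorem 5.4.** *Let $\delta_0=\rho_0/12$. For every $0<\delta<\delta_0$ there is $c>0$ such that, for every $0<\gamma<c$, it is NP-hard to distinguish $R^{\rm all}(\delta)\le n^{-c}$ from $R^{\rm all}(\delta_0)\ge n^{-\gamma}$.*

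*Proof.* Let $H$ have $m$ edges and $N\le2m$ vertices, none isolated. Give each vertex of $H$ three bits, with values $\pm1$. For a color $j\in\{1,2,3\}$, let $\phi_j\in\{\pm1\}^3$ be positive exactly in position $j$. The six vectors $\pm\phi_j$ are distinct. A *pattern* for an edge is a setting of its six bits of the form $(s\phi_j,s\phi_{j'})$, with $s=\pm1$ and $j\ne j'$. The set $\mathcal A$ of patterns has 12 elements and is closed under negation.

Let $M=\lceil C\ln(2m)\rceil$ for a large constant $C\ge\max(1,1/\gamma)$. For each copy $k\le M$, each bit and each of its two values, $G$ has one *hub*. For each edge $e$, it has a group of $12^M$ vertices indexed by $a\in\mathcal A^M$. In copy $k$, vertex $a$ is joined to the six hubs that spell $a_k$ on the bits of $e$. Its degree is $6M$. There are $6NM$ hubs, so
$$12^M\le n\le2m\cdot12^M\le33^M,$$
and $n$ is polynomial in $m$.

Suppose $H$ has a proper 3-coloring. Independently in each copy, permute the colors at random and draw a fair sign $s$. Give a vertex of color $j$ the bits $s\phi_j$, and treat exactly the hubs that agree with these bits. On each edge, this produces a uniform sequence of patterns $r\in\mathcal A^M$.

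In the group of that edge, treat the vertices within Hamming distance $\delta M$ of $r$, and put the rest in control. The treated vertices are exposed to treatment. The sequences $r$ and $-r$ differ in every coordinate and $\delta<1/2$, so the vertices within $\delta M$ of $-r$ are in control, and they are exposed to control. Apply Proposition 5.3 to each group and arm, weight each group by its share of the vertices, and ignore the hubs. The root mean squared error is at most
$$2e^{-c_0\delta^2M}+12NM/n\le2e^{-c_0\delta^2M}+24M\cdot12^{-M}.$$
For large $C$, the risk is thus at most $n^{-c}$, with $c$ depending only on $\delta$.

Now suppose every 3-coloring of $H$ leaves more than $\rho_0m$ edges monochromatic, and fix any assignment. Call an edge *clean* in copy $k$ if, in that copy, some pattern has all six hubs treated and some pattern has all six hubs in control. These two patterns must disagree on every bit. So each bit of a clean edge has exactly one treated hub, and the treated hubs spell a pattern.

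In copy $k$, give a vertex of $H$ color $j$ if its treated hubs spell $\pm\phi_j$ in this way, and an arbitrary color otherwise. Clean edges are properly colored, so every copy has more than $\rho_0m$ unclean edges. Some edge $e$ is therefore unclean in more than $\rho_0M$ copies.

At tolerance $\delta_0$, an exposed group vertex has a neighbor in the opposite arm in at most $6\delta_0M$ copies. If the group of $e$ had a vertex exposed to each arm, then $e$ would be unclean in at most $12\delta_0M=\rho_0M$ copies. So this group misses an arm, and Proposition 5.1 gives risk at least $1/(4m^2)\ge n^{-\gamma}$. ∎

Since $\delta_0/\delta$ can be arbitrarily large, Theorem 4.4 has no counterpart that efficiently approximates $R^{\rm all}$, whatever constant replaces $2+\varepsilon$, unless P = NP.

The construction also separates $R$ from $R^{\rm all}$ unconditionally. Let $H$ be a single edge, fix any $0<\delta<1/2$, and let $M\to\infty$. The strategy above gives $R^{\rm all}(\delta)\le n^{-c}$. Summing (1) over the $12M$ hubs and using (7) gives $\sum_i1/D_i\le2/(1-2\delta)^2$, where the sum runs over the at least $n/2$ group vertices. Hence $\Phi(\delta)\ge(1-2\delta)^2n^2/8$, and no monotone strategy is consistent on these graphs.

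## 6. Conclusion

Under fractional neighborhood exposure, one convex program certifies a lower bound for all designs with monotone estimators, and also prescribes a cluster randomization that meets the bound within a constant. This holds on every graph. The cost is slightly more than a doubling of the tolerance, and no efficient method can do with a factor below two unless NP = RP.

Several questions remain. The guarantee degrades like $1/\delta$, so it gives no constant-factor result for full neighborhood exposure, and we do not know the best dependence on $\delta$ and $\varepsilon$. The graphs on which negative weights help are highly structured, and it would be useful to know natural conditions under which $R$ and $R^{\rm all}$ have the same order. Finally, the core exposure conditions of [15] are recursive, and trimming a neighborhood does not preserve them. Whether they admit a comparable objective is open.
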